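\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools,bm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title[Growth that survives a sparse perturbation]{On the partial pivoting growth that survives a sparse perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65F05, 15A23, 60B20.}

\begin{document}

\begin{abstract}
The growth factor of Gaussian elimination with partial pivoting can be as large as $2^{n-1}$. Edelman, Urschel, and Zhu showed that perturbing one entry collapses the last pivot of every matrix attaining this bound. We ask how much the growth factor itself can be reduced by perturbing $m$ entries of an arbitrary real $n\times n$ matrix whose largest entry has magnitude one. Suppose that each entry is changed by an inverse polynomial amount, independently with probability $m/n^2$, where $m\to\infty$ and $m\le n^{2-c}$ for a fixed $c>0$. We prove that the largest growth factor that survives with high probability, in exact arithmetic, is
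\[
2^{(1+o(1))\,n\sqrt{(\ln\mu)/m}},\qquad \mu=\min\{m,\,n^2/m\}.
\]
The lower bound comes from explicit well-conditioned matrices, and the upper bound holds for every matrix. If instead $m<n/2$ entries may be chosen to suit the matrix, the worst-case exponent drops to $n/m$, up to logarithmic factors.
\end{abstract}

\maketitle

\section{Introduction to Growth under Sparse Perturbations}

The stability of Gaussian elimination is governed by the growth factor: the largest magnitude of an entry that appears during elimination, divided by $\|A\|_{\max}$. We denote it by $g(A)$ under partial pivoting and by $g_0(A)$ without pivoting. Wilkinson \cite{W} showed that $g(A)\le2^{n-1}$ and that equality can occur. Higham and Higham \cite{HH} described all real matrices attaining it. Edelman, Urschel, and Zhu \cite{EUZ} named these Higham$^2$ matrices, and proved that adding a polynomially small $\epsilon$ to the $(1,n-1)$ entry of one, with the pivot order held fixed, reduces its last pivot to at most $(4+o(1))/|\epsilon|$. They suggested that similar behavior may extend beyond this class, and that it may pay to tailor perturbations to partial pivoting. We determine how far one can go in this direction.

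Much is known when every entry is perturbed. For $\|A\|_2\le1$ and Gaussian noise of size $\epsilon$, the growth is, with high probability, polynomial in $n/\epsilon$ without pivoting \cite{SST} and at most $(n/\epsilon)^{O(\log n)}$ with partial pivoting \cite{San}. Building on Huang and Tikhomirov \cite{HT}, Urschel \cite{U} recently improved the latter bound to $n^{O(1)}\epsilon^{-O(\log\log n)}$, and Spielman and Yu \cite{SY} gave lower bounds on the tail of the growth factor of a Gaussian matrix. See also \cite{PM} for experiments near matrices of large growth and \cite{SU} for growth in sparse matrices. For several other quantities, sparse noise is nearly as good as dense noise. Perturbing $n^{1+\alpha}$ random entries gives polynomial bounds on the inverse \cite{TV} and on the eigenvector condition number \cite{SSZ}. We know of no earlier analysis of partial pivoting under such noise, and it turns out to behave very differently.

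Our examples come from a Higham$^2$ matrix whose inverse is sparse. For $n=5$ it is
\begin{equation}\label{eq:example}
\begin{pmatrix*}[r]
1/2&1/4&1/8&1/16&1\\
-1/2&1/4&1/8&1/16&1\\
-1/2&-3/4&1/8&1/16&1\\
-1/2&-3/4&-7/8&1/16&1\\
-1/2&-3/4&-7/8&-15/16&1
\end{pmatrix*}.
\end{equation}
If the pivot order is held fixed, small changes to any $m$ entries of this matrix leave growth of order at least $2^{n-m}/m$ (Proposition \ref{prop:nopivot}). The bound of \cite{EUZ} therefore does not extend from the last pivot to the growth factor. For this reason we let partial pivoting choose its pivots from the perturbed matrix, as a linear solver would.

Our main result concerns $\|A\|_{\max}=1$ and a perturbation $E$ that changes each entry by an inverse polynomial amount, independently with probability $m/n^2$. Put
\begin{equation}\label{eq:tau}
p=\frac m{n^2},\qquad \mu=\min\Big\{m,\frac{n^2}m\Big\},\qquad \tau=\sqrt{\frac{\ln\mu}{p}}=n\sqrt{\frac{\ln\mu}m}.
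\end{equation}
Suppose that $m\to\infty$ and $m\le n^{2-c}$, and fix $\delta>0$. There are well-conditioned matrices with $g(A+E)\ge2^{(1-\delta)\tau}$ with high probability (Theorem \ref{thm:lower}), and every matrix has $g(A+E)\le2^{(1+\delta)\tau}$ with high probability (Theorem \ref{thm:upper}). In particular, $n^{1.99}$ random entries are too few to make partial pivoting stable.

The formula has a simple interpretation. A run of $t$ doublings needs a triangle of about $t^2/2$ entries to be missed by the noise, which has probability about $e^{-pt^2/2}$. There is room for $n/t$ attempts, but after roughly $1/p$ steps the elimination has spread the noise everywhere. This cutoff causes the change of behavior at $m=n$. The main work is to show that no matrix does better, although the pivot order depends on the noise.

The same tools measure the benefit of tailoring. With $m<n/2$ well chosen entries of inverse polynomial size, the worst-case exponent is $n/m$ up to logarithmic factors (Theorem \ref{thm:chosen}). Likewise, $n$ chosen entries always give quasi-polynomial growth, while $n$ random entries can leave growth $2^{(1+o(1))\sqrt{n\ln n}}$.

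\section{Lower Bounds \& a Higham$^2$ Matrix with Sparse Inverse}\label{sec:lower}

Here we fix the model, describe a family of matrices containing \eqref{eq:example} (Lemma \ref{lem:H}), and prove lower bounds without pivoting (Proposition \ref{prop:nopivot}) and with partial pivoting (Theorem \ref{thm:lower}).

All matrices are real, arithmetic is exact, $\lg=\log_2$, and $\|\cdot\|_\infty$ is the maximum absolute row sum. Ties in pivoting go to the row that is earliest in the original matrix. If a pivot column vanishes, its multipliers are taken to be zero. ``With high probability'' means with probability tending to one as $n\to\infty$.

\medskip\noindent
\textbf{The random model.} Fix $c\in(0,1]$, and let $m=m(n)\to\infty$ with $m\le n^{2-c}$. Let $X=X(n)\in\R^{n\times n}$ be deterministic, with
\begin{equation}\label{eq:model}
\min_{i,j}|X_{ij}|\ge\epsilon,\qquad \lg(1/\epsilon)\le n^{o(1)},\qquad \|X\|_{\max}\to0 .
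\end{equation}
The entries of $E$ are independent, and $E_{ij}$ equals $X_{ij}$ with probability $p$ and zero otherwise. The parameters $p,\mu,\tau$ are those of \eqref{eq:tau}.
\medskip

The basic example is $X_{ij}=n^{-a}$ for a fixed $a>0$. Independent Gaussian values of standard deviation $n^{-a}$ are also covered, by conditioning on them. Note that $\mu\to\infty$, $\mu\le n$, and $\tau\ge n^{c/2}$ for large $n$.

\begin{lemma}\label{lem:H}
For $1<\beta\le2$, define $H=H_t(\beta)\in\R^{t\times t}$ by $H_{it}=1$ and, for $j<t$,
\[
H_{ij}=\begin{cases}\beta^{-j}& i\le j,\\ \beta^{-j}-1& i>j.\end{cases}
\]
\begin{enumerate}
\item $\|H\|_{\max}=1$, $\|H^{-1}\|_\infty\le2$, and $H^{-1}$ has at most $3t$ nonzero entries.
\item $H_t(2)$ is a Higham$^2$ matrix.
\item If $F$ is strictly lower triangular and $\|F\|_\infty<(2-\beta)/4$, then partial pivoting on $H+F$ makes no interchanges and has last pivot at least $\beta^{t-1}/2$.
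\end{enumerate}
\end{lemma}

\begin{proof}
If $H\bm z=\bm w$, subtracting consecutive rows gives $z_i=w_i-w_{i+1}$ for $i<t$. The first row then gives
\[
z_t=w_1-\sum_{j<t}\beta^{-j}z_j=\sum_{j<t}(\beta^{1-j}-\beta^{-j})w_j+\beta^{1-t}w_t,
\]
a convex combination of the $w_j$. This proves (1).

Let $L$ be lower unitriangular with $L_{ij}=1-\beta$ for $i>j$. Let $U$ be upper triangular with $U_{ij}=\beta^{i-1-j}$ for $i\le j<t$ and $U_{it}=\beta^{i-1}$. The identity $(\beta-1)\sum_{l=1}^{j}\beta^{l-1}=\beta^j-1$ gives $H=LU$. The multipliers have magnitude at most one and $U_{tt}=\beta^{t-1}$, which proves (2).

The matrix $U^{-1}$ is upper bidiagonal, with diagonal $(\beta,\dots,\beta,\beta^{1-t})$ and all superdiagonal entries equal to $-1$. Hence $H+F=L'U$, where $L'=L+FU^{-1}$ is lower triangular and $\|L'-L\|_{\max}\le2\|F\|_\infty<(2-\beta)/2$. The diagonal entries of $L'$ exceed $\beta/2$, and its other entries have magnitude less than $\beta/2$. So no interchanges occur, and the last pivot is $L'_{tt}\beta^{t-1}$.
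\end{proof}

We first consider the setting of \cite{EUZ}, in which the perturbed matrix is factored without pivoting.

\begin{proposition}\label{prop:nopivot}
Let $E$ be any matrix with at most $m\le n-2$ nonzero entries and $\|E\|_\infty\le1/4$. If $B=H_n(2)+E$ has an LU factorization, then
\[
g_0(B)\ge\frac{2^{n-m-1}}{5(m+1)}.
\]
\end{proposition}

\begin{proof}
Some column $k$ of $E$, with $n-m-1\le k\le n-1$, is zero. Partition $B$ after $k$ rows and columns, let $S$ be the Schur complement, and let $N=(-B_{21}B_{11}^{-1}\;\;I)$. Then $NB=(0\;\;S)$. Lemma \ref{lem:H} gives $\|B^{-1}\|_\infty\le4$, so $\|N\|_\infty\le4\|S\|_\infty$. Column $k$ of $B$ is $2^{-k}\bm1-\sum_{i>k}\bm e_i$, and $N$ annihilates it, so every entry of $N\bm1$ equals $2^k$. Therefore $\|S\|_{\max}\ge2^k/(4(n-k))$. Dividing by $\|B\|_{\max}\le5/4$ completes the proof.
\end{proof}

For partial pivoting we use many copies of $H$, so that one is likely to escape the noise. A copy must also escape the noise that reaches it through the elimination of earlier copies. The sparsity of $H^{-1}$ controls this effect.

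\begin{theorem}\label{thm:lower}
In the random model, for every fixed $\delta\in(0,1)$ there is a matrix $A\in\R^{n\times n}$, depending only on $n,m,\delta$, such that $\|A\|_{\max}=1$, $\|A^{-1}\|_\infty\le2$, and, with high probability,
\[
g(A+E)\ge2^{(1-\delta)\tau}.
\]
\end{theorem}

\begin{proof}
It suffices to obtain the exponent $(1-2\delta)\tau$. Put
\[
\beta=2-\delta,\qquad t=\lfloor(1-\delta)\tau\rfloor,\qquad K=\bigg\lfloor\frac{\mu^{(1-\delta)/2}}{\sqrt{\ln\mu}}\bigg\rfloor,\qquad \nu=Kt .
\]
Since $\sqrt{\mu/p}=\min\{n,1/p\}$, we have $\nu\le\mu^{-\delta/2}\min\{n,1/p\}$. Let $A$ be the direct sum of $K$ copies of $H=H_t(\beta)$, followed by $I_{n-\nu}$, and let $B=A+E$. We call the index sets of the copies \emph{blocks}.

We have $p\nu\le n^{-\eta}$, where $\eta=\frac\delta2\min\{c,\frac12\}$. Indeed, if $m\le\sqrt n$ then $p\nu\le m/n\le n^{-1/2}$, and otherwise $\mu\ge n^{\min\{c,1/2\}}$. A given row of $E$ has $r$ or more nonzero entries in its first $\nu$ columns with probability at most $(p\nu)^r$. Take $r=\lceil2/\eta\rceil$. With high probability, the first $\nu$ columns of $E$ then form a matrix of $\infty$-norm at most $\omega=r\|X\|_{\max}=o(1)$. We first describe the elimination on this event, with $n$ large enough that $\omega<\delta/8$.

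We claim that, for $k\le\nu$, the $k$th pivot is nonzero and its row lies in the block $Q$ containing $k$. Assume this for the earlier steps, and let $P$ be the union of the blocks before $Q$. There is a vector $\bm z$ supported on $\{1,\dots,k\}$, with $z_k=1$, such that $B\bm z$ vanishes on the earlier pivot rows and equals the current pivot column on the other rows. The earlier pivot rows include all of $P$. The vector $A\bm z$ is supported on $P\cup Q$, and
\[
\|A\bm z\|_\infty\ge\tfrac12\|\bm z\|_\infty,\qquad\|E\bm z\|_\infty\le\omega\|\bm z\|_\infty .
\]
Thus $B\bm z$ has an entry in $Q$ of magnitude at least $(\frac12-\omega)\|\bm z\|_\infty$, while its entries outside $Q$ have magnitude at most $\omega\|\bm z\|_\infty$. This proves the claim.

Within a block $Q$, the algorithm therefore performs partial pivoting on $H+F$, where
\[
F=E_{QQ}-E_{QP}(A_{PP}+E_{PP})^{-1}E_{PQ},\qquad \|F\|_\infty\le\omega+\frac{2\omega^2}{1-2\omega}\le2\omega<\frac\delta4 .
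\]
A \emph{chain} for $Q$ is a sequence of positions $(i_0,j_0),\dots,(i_\ell,j_\ell)$, $\ell\ge1$, in the support of $E$, such that $i_0,j_\ell\in Q$, all other indices lie in $P$, and $(A^{-1})_{j_{a-1},i_a}\ne0$ for $1\le a\le\ell$. Expanding $(A_{PP}+E_{PP})^{-1}$ in its Neumann series shows that $F=E_{QQ}$ if $Q$ has no chain. Call $Q$ \emph{clean} if $E_{QQ}$ is strictly lower triangular. By Lemma \ref{lem:H}(3), a clean block with no chain produces a pivot of size at least $\beta^{t-1}/2$.

We now show, without any conditioning, that such a block exists with high probability. The blocks are clean independently, each with probability
\[
q=(1-p)^{t(t+1)/2}=\mu^{-(1-\delta)^2/2+o(1)} .
\]
Since $Kq=\mu^{\delta(1-\delta)/2+o(1)}\to\infty$, at least $Kq/2$ blocks are clean with high probability. The positions in a shortest chain are distinct, and $A_{PP}^{-1}$ has at most $3\nu$ nonzero entries. So a given block has a chain with probability at most
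\[
\sum_{\ell\ge1}t^2(3\nu)^\ell p^{\ell+1}\le(\ln\mu)\sum_{\ell\ge1}(3n^{-\eta})^\ell=o(1).
\]
This event is independent of $E_{QQ}$. The expected number of clean blocks with a chain is thus $o(Kq)$, and by Markov's inequality there are fewer than $Kq/2$ of them with high probability.

Finally, $\lg\beta\ge1-\delta$ and $\|B\|_{\max}\le2$, so $\lg g(B)\ge(1-\delta)^2\tau-O(1)\ge(1-2\delta)\tau$ for large $n$.
\end{proof}

\section{Large Pivots \& Chosen Perturbations}\label{sec:chosen}

Here we prove two deterministic facts about partial pivoting. Large pivots must be paid for by large minors at earlier steps (Lemma \ref{lem:minors}), and large minors make the next pivot sensitive to many entries (Lemma \ref{lem:columns}). The first fact already gives the bound for chosen perturbations (Theorem \ref{thm:chosen}).

Bounding products of pivots by determinants goes back to Wilkinson's analysis of complete pivoting \cite{W}; Townsend \cite{T} treats inexact pivots in this way. Recursions over the number of bad directions appear, in terms of singular values, in \cite{San,HT,U}. The matrices $N_k$ below are standard. Spielman and Yu \cite{SY}, for instance, follow $N_kN_k^T$ and its determinant one column at a time.

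Let $B\ne0$ have columns $\bm b_1,\dots,\bm b_n$ and $\|B\|_{\max}\le1$. Put $N_0=I$. At step $k$, partial pivoting selects an entry of $N_{k-1}\bm b_k$ of magnitude
\[
\pi_k=\|N_{k-1}\bm b_k\|_\infty .
\]
We obtain $N_k\in\R^{(n-k)\times n}$ by applying the row operations of this step to $N_{k-1}$ and deleting the pivot row. Then $N_k$ depends only on $\bm b_1,\dots,\bm b_k$ and annihilates them, and the remaining columns of $N_kB$ form the active matrix. The columns of $N_k$ are indexed by the rows of $B$. Those indexed by rows not yet used as pivots form an identity matrix.

For $0\le k<n$, let $D_s(k)$ be the largest magnitude of an $s\times s$ minor of $N_kY$, over all $Y\in[-1,1]^{n\times s}$. We take $D_0(k)=1$, and $D_s(k)=0$ for $s>n-k$. For $s\ge1$, put
\[
h_s(k)=\frac{\lg D_s(k)}s,\qquad \gamma_s=\frac{\lg(s+1)}s .
\]
Since $D_1(k)=\|N_k\|_\infty$ and $D_s(k)\le s!\,D_1(k)^s$, we have
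\begin{equation}\label{eq:basic}
\lg g(B)\le\max_kh_1(k),\qquad h_s(k)\le h_1(k)+\lg n,\qquad h_1(0)=0 .
\end{equation}

\begin{lemma}\label{lem:minors}
For $s\ge0$ and $1\le k<n$,
\begin{equation}\label{eq:step}
D_s(k)\le(s+1)D_s(k-1)\qquad\text{and}\qquad\pi_kD_s(k)\le D_{s+1}(k-1).
\end{equation}
In particular, $h_s$ increases by at most $\gamma_s$ per step. If $T\le k$ and at least $r$ of the pivots $\pi_{k-T+1},\dots,\pi_k$ are at least $2^x$, then
\begin{equation}\label{eq:window}
2^{rx}D_s(k)\le(s+r+1)^T\,D_{s+r}(k-T).
\end{equation}
\end{lemma}

\begin{proof}
The rows of $N_kY$ have the form $\bm y_i-l_i\bm y_*$, where $\bm y_i$ and the pivot row $\bm y_*$ are rows of $N_{k-1}Y$ and $|l_i|\le1$. Expand a minor by multilinearity. Terms containing $\bm y_*$ twice vanish, leaving $s+1$ terms, each of magnitude at most $D_s(k-1)$.

For the second inequality, take the minor of $N_{k-1}(\bm b_k\;\;Y)$ on the same $s$ rows together with the pivot row. One elimination step shows that its magnitude is $\pi_k$ times that of the original minor.

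To obtain \eqref{eq:window}, go backward from step $k$, using the second inequality at $r$ steps with large pivots and the first at all other steps.
\end{proof}

\begin{lemma}\label{lem:columns}
Let $\theta>1$, and suppose that exactly $M$ columns of $N_k$ have $\infty$-norm at least $\theta$. Then $h_s(k)\le\lg(n^2\theta)+\gamma_sM$ for every $s\ge1$.
\end{lemma}

\begin{proof}
For $j\le k$, let $\bm\ell_j\in[-1,1]^n$ have a one at the $j$th pivot row, zeros at earlier pivot rows, and the multipliers of step $j$ elsewhere. The first $j-1$ steps only delete zero entries of $\bm\ell_j$, and step $j$ annihilates it. So $N_k\bm\ell_j=0$. Hence the column of $N_k$ indexed by the $j$th pivot row is a combination, with coefficients in $[-1,1]$, of the columns indexed by later pivot rows and unused rows.

Fix $s\le n-k$ rows of $N_k$. The columns indexed by unused rows have norm one, so all $M$ large columns are indexed by pivot rows. Let $\bm z_1,\dots,\bm z_M\in\R^s$ be their restrictions to the fixed rows, latest pivot first. Define
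\[
Z_0=[-n\theta,n\theta]^s,\qquad Z_a=Z_{a-1}+[-1,1]\bm z_a .
\]
The cube $Z_0$ contains every combination of the other restricted columns with coefficients in $[-1,1]$. Therefore $\bm z_a\in Z_{a-1}$, and every restricted column of $N_kY$ lies in $Z_M$.

Let $d_a$ be the largest magnitude of a determinant of $s$ vectors from $Z_a$. Since $\bm z_a\in Z_{a-1}$, the multilinear expansion used in Lemma \ref{lem:minors} gives $d_a\le(s+1)d_{a-1}$. Also $d_0\le s!\,(n\theta)^s\le(n^2\theta)^s$. Thus $D_s(k)\le(n^2\theta)^s(s+1)^M$.
\end{proof}

From now on we apply these lemmas to $B=(A+E)/2$, which has the same growth factor as $A+E$, and we write
\[
\Lambda=\lg(5n^2/\epsilon).
\]

\begin{theorem}\label{thm:chosen}
Let $m\ge1$ be an integer and $0<\epsilon\le1/2$. For every $A\in\R^{n\times n}$ with $\|A\|_{\max}=1$, there is a matrix $E$ with at most $m$ nonzero entries, all equal to $\epsilon$, such that
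\[
g(A+E)\le2n\,(5n^2/\epsilon)^{\lg n+2}\,(m+2)^{n/(m+1)} .
\]
Conversely, if $m<n/2$, there is a matrix $A$ with $\|A\|_{\max}=1$ such that $g(A+E)\ge2^{\lfloor n/(2m+1)\rfloor-2}$ for every $E$ with at most $m$ nonzero entries and $\|E\|_{\max}\le1/2$.
\end{theorem}

\begin{proof}
Let $x=\gamma_{m+1}n+\lg n+1$. By \eqref{eq:window} with $s=0$ and $r=m+1$, and the bound $D_{m+1}(0)\le n^{m+1}$, at most $m$ of the pivots $\pi_1,\dots,\pi_{n-1}$ can be as large as $2^x$.

We choose $E$ one column at a time. Suppose that $k\le n-2$ columns are fixed. If $h_1(k)<x+\Lambda$, leave column $k+1$ unchanged. Otherwise, take a column $i$ of $N_k$ with norm at least $2^{h_1(k)}/n$. The two choices $E_{i,k+1}\in\{0,\epsilon\}$ give vectors $N_k\bm b_{k+1}$ at distance at least $\epsilon2^{h_1(k)}/(2n)$. Select one for which
\[
\pi_{k+1}\ge2^{h_1(k)-\Lambda}\ge2^x .
\]
Leave the last column unchanged. Each altered entry produces a pivot of size at least $2^x$, so at most $m$ entries are altered.

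Now suppose that $h_s(k)=y\ge x+2\Lambda$. Then $s\le n$. Also $k\ge s$, since otherwise $h_s(k)\le\lg n+\lg(s+1)\le\Lambda$. For $k-s\le j<k$, Lemma \ref{lem:minors} and \eqref{eq:basic} give
\[
h_1(j)\ge y-\lg(s+1)-\lg n\ge y-\Lambda\ge x+\Lambda,
\]
so $\pi_{j+1}\ge2^{y-2\Lambda}$. Applying the second inequality of \eqref{eq:step} $s$ times yields $h_{2s}(k-s)\ge y-\Lambda$. If $h_1(k)\ge x+(\lg n+2)\Lambda$, we could repeat this $\lfloor\lg n\rfloor+1$ times and obtain a nonzero minor of order greater than $n$. Hence $h_1(k)<x+(\lg n+2)\Lambda$ for all $k$, which is the stated upper bound.

For the converse, take the direct sum of $2m+1$ copies of $H_t(2)$, where $t=\lfloor n/(2m+1)\rfloor$, and an identity matrix. One copy has no altered entry in any of its rows or columns. Its rows vanish in all earlier columns, so by the tie rule they are neither selected nor modified before its first column is reached. All other rows vanish in its columns. It therefore produces the pivot $2^{t-1}$, while $\|A+E\|_{\max}\le3/2$.
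\end{proof}

\section{Random Perturbations \& the Matching Upper Bound}\label{sec:upper}

Here we show that the exponent in Theorem \ref{thm:lower} is optimal. The noise produces large pivots at a rate proportional to the number of large columns of $N_k$ (Lemma \ref{lem:anti}). This rules out large growth in many directions at once (Lemma \ref{lem:many}). It also rules out large growth late in the elimination, when the rows of $N_k$ are spread out (Lemma \ref{lem:spread}). Theorem \ref{thm:upper} combines these estimates.

Throughout, $E$ follows the random model, $\|A\|_{\max}=1$, $B=(A+E)/2$, and $n$ is large enough that $p\le1/4$ and $\|X\|_{\max}\le1/2$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the first $k$ columns of $E$. All estimates are uniform in $A$.

\begin{lemma}\label{lem:anti}
Let $\bm v,\bm w_1,\dots,\bm w_M$ be vectors with $\|\bm w_i\|_\infty\ge2\theta$, and let $\xi_1,\dots,\xi_M$ be independent Bernoulli variables of mean $p$, where $pM\le1$. Then
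\[
\Prob\Big[\big\|\bm v+\textstyle\sum_i\xi_i\bm w_i\big\|_\infty\ge\theta\Big]\ge pM(1-pM).
\]
\end{lemma}

\begin{proof}
If $\|\bm v\|_\infty\ge\theta$, the event occurs when all $\xi_i$ vanish, which has probability at least $1-pM$. Otherwise it occurs when exactly one $\xi_i$ is nonzero, which has probability $pM(1-p)^{M-1}\ge pM(1-pM)$.
\end{proof}

Suppose that $N_k$ has at least $M$ columns of norm at least $2^{x+2}/\epsilon$, where $pM\le1$. Apply Lemma \ref{lem:anti} to the corresponding $M$ entries of column $k+1$ of $E$, conditioning on its other entries. This gives
\begin{equation}\label{eq:hit}
\Prob[\pi_{k+1}\ge2^x\mid\mathcal F_k]\ge pM(1-pM).
\end{equation}
By Lemma \ref{lem:columns}, such columns exist whenever $x\ge0$ and, for some $s$,
\begin{equation}\label{eq:trigger}
h_s(k)\ge x+\Lambda+\gamma_sM .
\end{equation}

We combine successive steps by the usual exponential moment bound. For $j$ in an interval of steps, let $G_j\in\mathcal F_{j-1}$ be an event on which $\Prob[\pi_j\ge2^x\mid\mathcal F_{j-1}]\ge q_j$, with $q_j$ deterministic. For $0<\zeta<1$,
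\begin{equation}\label{eq:tail}
\Prob\big[\text{all }G_j\text{ hold and }\#\{j:\pi_j\ge2^x\}<r\big]\le\zeta^{-r}\exp\Big(-(1-\zeta)\sum_jq_j\Big).
\end{equation}
Indeed, by successive conditioning, $\prod_j\mathbf 1_{G_j}\zeta^{\mathbf 1\{\pi_j\ge2^x\}}$ has expectation at most $\prod_j(1-(1-\zeta)q_j)$, and it is at least $\zeta^r$ on the event in question.

\begin{lemma}\label{lem:many}
There is an absolute constant $C$ such that, for all $\lambda\ge1$, $s\ge1$, and $0\le k<n$,
\[
\Prob\bigg[h_s(k)\ge C\bigg(\frac{\lg(s+1)}{\sqrt s}\sqrt{\frac\lambda p}+\Lambda\lg n+\lambda\lg^2n\bigg)\bigg]\le e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
For $s\le n$, put
\[
M_s=\bigg\lfloor\min\bigg\{\sqrt{\frac{s\lambda}p},\frac1{2p}\bigg\}\bigg\rfloor,\qquad T_s=\bigg\lceil\frac{12s\lambda}{pM_s}\bigg\rceil,\qquad a_s=a_{2s}+\Lambda+\gamma_s(M_s+2T_s),
\]
with $a_s=0$ for $s>n$. The minimum is at least $2$, so $M_s$ is at least half of it, and $M_s+2T_s=O(\sqrt{s\lambda/p}+s\lambda)$. Therefore
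\[
a_s-a_{2s}=O\bigg(\frac{\lg(s+1)}{\sqrt s}\sqrt{\frac\lambda p}+\Lambda+\lambda\lg n\bigg).
\]
Summing over $s,2s,4s,\dots$ shows that $a_s$ is at most the threshold in the statement. It remains to bound $P_s=\max_k\Prob[h_s(k)\ge a_s]$, which is zero for $s>n$.

Let $s\le n$, $T=T_s$, and $x=a_{2s}+\gamma_sT$, and suppose that $h_s(k)\ge a_s$. Since $h_s(k)\le\lg n+\gamma_sk$, we have $k\ge T$. By Lemma \ref{lem:minors},
\[
h_s(j)\ge a_s-\gamma_sT=x+\Lambda+\gamma_sM_s\qquad\text{for }k-T\le j<k .
\]
Take this inequality as the event $G_{j+1}$. By \eqref{eq:hit} and \eqref{eq:trigger} we may take $q_{j+1}=pM_s/2$, and these sum to at least $6s\lambda$. By \eqref{eq:tail} with $\zeta=1/e$, the probability that $h_s(k)\ge a_s$ and fewer than $s$ of the pivots $\pi_{k-T+1},\dots,\pi_k$ reach $2^x$ is at most $e^{s-3s\lambda}\le e^{-2s\lambda}$.

If at least $s$ of them reach $2^x$, then \eqref{eq:window}, together with $a_s\ge x$ and $2s+1\le(s+1)^2$, gives
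\[
h_{2s}(k-T)\ge x-\gamma_sT=a_{2s}.
\]
Thus $P_s\le e^{-2s\lambda}+P_{2s}$, and so $P_s\le\sum_{i\ge1}e^{-2i\lambda}\le e^{-\lambda}$.
\end{proof}

The next lemma accounts for the term $n^2/m$ in $\mu$. It is a version of the familiar principle that null vectors of a randomly perturbed matrix are far from sparse (compare \cite{TV,SSZ}). In place of a net we count the vertices of a polyhedron, as in sample compression arguments \cite{LW}.

\begin{lemma}\label{lem:spread}
Let $k_1=\lceil40p^{-1}\ln n\rceil$, and let $J$ be the power of two with $1/(4p)<J\le1/(2p)$. Suppose that $k_1\le n$. With high probability, every $\bm y\in\R^n$ orthogonal to $\bm b_1,\dots,\bm b_{k_1}$ has at least $J$ entries of magnitude at least $2^{-\Lambda\lg n}\|\bm y\|_\infty$.
\end{lemma}

\begin{proof}
Let $\bm y$ be a counterexample, and let $y_{(1)}\ge y_{(2)}\ge\cdots$ be the magnitudes of its entries. For some power of two $j\le J/2$ we have $y_{(2j)}<2^{-\Lambda}y_{(j)}$. Scale so that $y_{(j)}=1$. Let $i_1,\dots,i_{2j}$ index the $2j$ largest entries, in order, and let $\sigma_1,\dots,\sigma_{2j}\in\{\pm1\}$ be their signs. The other entries have total magnitude at most $n2^{-\Lambda}\le\epsilon/5$. Hence $(y_{i_1},\dots,y_{i_{2j}})$ lies in the polyhedron of all $\bm z\in\R^{2j}$ satisfying
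\[
\sigma_az_a\ge1\ \ (a\le j),\qquad\sigma_az_a\ge0\ \ (a>j),\qquad\Big|\sum_az_aB_{i_a,l}\Big|\le\frac\epsilon5\ \ (l\le k_1).
\]
This polyhedron is nonempty and contains no line, so it has a vertex. The vertex is the unique solution of some $2j$ of the $2j+2k_1\le3n$ linear constraints, taken as equalities. There are at most $(2n)^{2j}(3n)^{2j}$ ways to choose the indices, the signs, and these constraints.

Fix one such choice, and condition on the at most $2j$ columns of $B$ that it involves. This determines the candidate vertex $\bm z$, if there is one, and we may assume that $|z_a|\ge1$ for $a\le j$. At least $k_1/2$ of the first $k_1$ columns remain, and they are independent. By Lemma \ref{lem:anti} with $M=j$ and $\theta=\epsilon/4$, each violates its constraint with probability at least $pj/2$. So $\bm z$ is feasible with probability at most $e^{-pjk_1/4}\le n^{-10j}$. A counterexample therefore exists with probability at most $\sum_{j\ge1}(36n^{-6})^j=o(1)$.
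\end{proof}

\begin{theorem}\label{thm:upper}
In the random model, for every fixed $\delta>0$,
\[
\sup_{\|A\|_{\max}=1}\Prob\big[g(A+E)>2^{(1+\delta)\tau}\big]\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:basic}, it suffices to show for $\delta\le1/10$ that $\max_kh_1(k)\le(1+5\delta)\tau$ with high probability.

Apply Lemma \ref{lem:many} with $\lambda=(2/c)\ln\mu$. Then $\sqrt{\lambda/p}=\sqrt{2/c}\,\tau$, and $\Lambda\lg n+\lambda\lg^2n\le n^{o(1)}=o(\tau)$ by \eqref{eq:model}. We can therefore fix an integer $s\ge2$, depending only on $c$ and $\delta$, such that $2\gamma_s\le\delta$ and, for large $n$ and every $k$,
\begin{equation}\label{eq:fixed}
\Prob[h_s(k)\ge\delta\tau]\le\mu^{-2/c}.
\end{equation}
Put $x=2\delta\tau$, and call step $j$ a \emph{hit} if $\pi_j\ge2^x$. Fix $k$ and $T\le\min\{k,2\tau\}$. If $h_1(k)\ge x$ and the steps $k-T+1,\dots,k$ contain at least $s-1$ hits, then \eqref{eq:window} gives $h_s(k-T)\ge x-\gamma_sT\ge\delta\tau$. By \eqref{eq:fixed},
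\begin{equation}\label{eq:manyhits}
\Prob\big[h_1(k)\ge x\text{ and at least }s-1\text{ of these steps are hits}\big]\le\mu^{-2/c}.
\end{equation}
It remains to bound the probability of large growth with few hits.

\emph{Early steps.} Let $T=\lfloor(1+\delta)\tau\rfloor$, and suppose that $h_1(k)\ge(1+4\delta)\tau$. Since $h_1(k)\le k$, we have $k\ge T$. Since $\gamma_1=1$ and $\Lambda\le\delta\tau$,
\[
h_1(k-i)\ge x+\Lambda+(T-i)\qquad\text{for }1\le i\le T .
\]
Take this inequality as the event $G_{k-i+1}$. We have $pT\to0$, so by \eqref{eq:hit} and \eqref{eq:trigger} we may take $q_{k-i+1}=p(T-i)(1-pT)$. These sum to
\[
(1-pT)\,\frac{pT(T-1)}2=\bigg(\frac{(1+\delta)^2}2+o(1)\bigg)\ln\mu .
\]
Apply \eqref{eq:tail} with $\zeta=\delta$ and $r=s-1$, and add \eqref{eq:manyhits}. Since $(1-\delta)(1+\delta)^2>1+\delta/2$, for large $n$ we obtain
\begin{equation}\label{eq:early}
\Prob[h_1(k)\ge(1+4\delta)\tau]\le\delta^{-s}\mu^{-(1-\delta)(1+\delta)^2/2+o(1)}+\mu^{-2/c}\le\mu^{-1/2-\delta/4}.
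\end{equation}

The number of multiples of $\lceil\delta\tau\rceil$ in $[0,\min\{n-1,2k_1\}]$ is at most $\mu^{1/2+o(1)}$. Indeed, if $m\le n$, then $\mu=m$ and $n/\tau\le\sqrt\mu$. If $m>n$, then $\mu=1/p\ge n^c$ and $k_1/\tau=O(\sqrt\mu\,\ln n)$. By \eqref{eq:early}, with high probability $h_1<(1+4\delta)\tau$ at all of these multiples. As $h_1$ increases by at most one per step, it follows that $h_1(k)\le(1+5\delta)\tau$ for all $k\le\min\{n-1,2k_1\}$.

\emph{Late steps.} Suppose that $2k_1<k<n$. Then $m>n$, so $\mu^{-2/c}\le n^{-2}$. Let $\mathcal S\in\mathcal F_{k_1}$ be the event of Lemma \ref{lem:spread}, and now let $T=\lfloor\delta\tau\rfloor\le k_1$. If $h_1(k)\ge\tau$, then $h_1(j)\ge3\delta\tau$ for $k-T\le j<k$. For these $j$, set $G_{j+1}=\mathcal S\cap\{h_1(j)\ge3\delta\tau\}$.

On $G_{j+1}$, some row of $N_j$ has an entry of magnitude at least $2^{3\delta\tau}/n$. That row is orthogonal to $\bm b_1,\dots,\bm b_{k_1}$, because $j\ge k_1$. Hence, for large $n$, at least $J$ columns of $N_j$ have norm at least
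\[
2^{3\delta\tau-(\Lambda+1)\lg n}\ge2^{x+2}/\epsilon .
\]
Since $pJ(1-pJ)\ge1/8$, \eqref{eq:hit} allows us to take $q_{j+1}=1/8$. By \eqref{eq:tail} with $\zeta=1/e$, and by \eqref{eq:manyhits},
\[
\Prob[\mathcal S\text{ holds and }h_1(k)\ge\tau]\le e^{s-T/16}+n^{-2}.
\]
As $T\ge\lfloor\delta n^{c/2}\rfloor$, the sum over $k$ is $o(1)$. Since $\mathcal S$ holds with high probability, the proof is complete.
\end{proof}

Theorems \ref{thm:lower}, \ref{thm:chosen}, and \ref{thm:upper} together quantify the benefit of tailoring anticipated in \cite{EUZ}. Let $m=\lfloor n^a\rfloor$ with $0<a<1$, and let the changes have inverse polynomial size. The worst-case value of $\lg g(A+E)$ is $n^{1-a/2+o(1)}$ when the positions are random, and $n^{1-a+o(1)}$ when they are chosen. In this range, $m$ chosen entries do the work of about $m^2$ random ones.

Two gaps remain. The random model excludes densities $p=n^{-o(1)}$, where our results should meet those for dense noise \cite{San,U}. For chosen entries, the coefficients of $n$ in the two exponents of Theorem \ref{thm:chosen} differ by a factor of order $\log m$.

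\begin{thebibliography}{99}

\bibitem{EUZ} A.~Edelman, J.~Urschel, and B.~Zhu. On a perturbation analysis of Higham squared maximum Gaussian elimination growth matrices. arXiv:2406.00737, 2024.

\bibitem{HH} N.~J. Higham and D.~J. Higham. Large growth factors in Gaussian elimination with pivoting. \emph{SIAM J. Matrix Anal. Appl.}, 10(2):155--164, 1989.

\bibitem{HT} H.~Huang and K.~Tikhomirov. Average-case analysis of the Gaussian elimination with partial pivoting. \emph{Probab. Theory Related Fields}, 2024. arXiv:2206.01726.

\bibitem{LW} N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Manuscript, University of California, Santa Cruz, 1986.

\bibitem{PM} J.~Peca-Medlin. Growth factors of orthogonal matrices and local behavior of Gaussian elimination with partial and complete pivoting. arXiv:2308.16146, 2023.

\bibitem{San} A.~Sankar. \emph{Smoothed Analysis of Gaussian Elimination}. PhD thesis, Massachusetts Institute of Technology, 2004.

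\bibitem{SST} A.~Sankar, D.~A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28(2):446--476, 2006.

\bibitem{SSZ} R.~Shah, N.~Srivastava, and E.~Zeng. Sparse pseudospectral shattering. arXiv:2411.19926, 2024 (revised 2026).

\bibitem{SU} R.~Shah and J.~Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.

\bibitem{SY} D.~A. Spielman and X.~Yu. Large growth happens: Gaussian elimination with partial pivoting on random matrices. arXiv:2610.08701, 2026.

\bibitem{TV} T.~Tao and V.~Vu. Random matrices: the circular law. \emph{Commun. Contemp. Math.}, 10(2):261--307, 2008.

\bibitem{T} A.~Townsend. Gaussian elimination corrects pivoting mistakes. arXiv:1602.06602, 2016.

\bibitem{U} J.~Urschel. On the growth factor of random matrices. arXiv:2610.06785, 2026.

\bibitem{W} J.~H. Wilkinson. Error analysis of direct methods of matrix inversion. \emph{J. ACM}, 8(3):281--330, 1961.

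\end{thebibliography}

\end{document}
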